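# On the Length of Minimal Timed Regular Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, An, Zhan, Zhang and Zhang synthesize a timed regular expression (TRE) of minimal length from positive and negative examples. Their decidability proof also gives a naive solution, of length $2n-1$ for one positive example with $n$ events. We determine how much minimization can save in the worst case. Fix the alphabet, and consider solvable samples with one positive example and at most $m$ negative examples, each with at most $n$ events. For standard TRE, without conjunction or renaming, we prove that the worst-case minimal length is $\Theta(n^{m/(m+1)})$, with constants independent of both $n$ and $m$. Hence $\log_2 n$ negative examples can make the naive solution optimal up to a constant factor, while $o(\log n)$ cannot. We also show that distinguishing two timed words takes length $\Theta(\sqrt n)$ in the worst case, even if either word may be the accepted one. The lower bounds use a single letter, and the upper bound comes from a randomized construction.

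**Index Terms.** Timed regular expressions, Synthesis, Passive learning, Separating words, Lower bounds

## I. Introduction

Timed regular expressions (TRE) were introduced by Asarin, Caspi and Maler [1] as an algebraic counterpart of timed automata [2]. They extend regular expressions (RE) with an operator that restricts the duration of a subexpression. Since subexpressions are nested or disjoint, one match of a standard TRE cannot measure two periods that partially overlap.

Wang et al. [3] studied the synthesis of TRE from examples. They proved that a sample is solvable exactly when each positive example has a *simple* TRE that rejects all negative examples. A simple TRE spells out its example event by event, so it has length $2n-1$ for $n$ events. Their algorithm therefore searches for a solution of minimal length, by enumerating templates of increasing length and passing them to an SMT solver. Both the benefit and the cost of this search depend on how long a minimal solution can be.

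More recently, Ho, Krishna and Madnani [4] gave a synthesis method for a timed temporal logic that also handles samples which no TRE recognizes. Like [3], it builds on the simple elementary languages of Waga [5]. Its completeness result concerns the existence of a solution.

With two untimed examples, the question of size is the *separating words problem* of Goralčík and Koubek [6]. For deterministic automata, Robson [7] and Chase [8] obtained the upper bounds $\tilde O(n^{2/5})$ and $\tilde O(n^{1/3})$. Recent preprints give $n^{1/4+o(1)}$ [9] and a superpolylogarithmic lower bound [10]. For nondeterministic automata, and hence for RE, Demaine et al. [11] proved a lower bound of $\Omega(\log n)$. To our knowledge, neither a polynomial lower bound nor a sublinear upper bound has been given for TRE, even for two examples.

**Contributions.** We consider standard TRE over a fixed alphabet, and solvable samples with one positive and at most $m$ negative examples, each with at most $n$ events.

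- We construct one-letter samples on which every solution has length $\Omega(n^{m/(m+1)})$.
- We show that every such sample has a solution of length $O(n^{m/(m+1)})$. The constants in both bounds are independent of $m$.
- We construct two distinguishable timed words, of duration less than 2, such that every TRE accepting exactly one of them has length $\Omega(\sqrt n)$.
- We deduce that the enumeration in [3] examines $2^{\Theta(n^{m/(m+1)})}$ templates in the worst case on these samples.

Several ingredients are classical. Cycles of coprime lengths are a standard tool for unary automata and word separation [11], [12]. The pigeonhole step in Lemma 4 is the one behind Siegel's lemma. Proposition 1 adapts the cyclotomic argument of [13], as presented in [8, Section 3].

**Outline.** Section II gives an example, and Section III fixes notation. Section IV states the main results. Sections V and VI present the lower and upper bounds, and Section VII concludes. The proofs are in the Appendix.

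## II. Illustrative Example

Suppose that a task emits 1900 events $a$ with period $0.0010001$. This trace is the positive example. In the negative example, event 450 alone is late by $0.0002$. The time from event 450 to event 1450 then drops from $1.0001$ to $0.9999$, and no other duration passes an integer. Every solution must therefore measure exactly this window.

The naive solution $a^{450}\langle a^{1000}\rangle_{(1,2)}\,a^{450}$ contains 1900 letters. The following solution contains 70:
$$a^{10}(a^{22})^*\cdot\big\langle\langle a^*\rangle_{(0,1)}\,a\big\rangle_{(1,2)}\cdot a^{13}(a^{23})^*.$$

The middle factor ends at the first event after one time unit, so its start determines its end. In the negative example it consumes 1001 events if it starts at position 450, and then the last factor fails. From any other start $450+\delta$ it consumes 1000 events. Then $\delta$ must be a nonzero multiple of both 22 and 23, which is impossible because $|\delta|\le450$.

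Loops of lengths 20 and 21 would fail, since the window could slide by 420 events and miss the fault. With $m$ faults there are $m$ windows and $m+1$ gaps, and the gaps can exchange events in many more ways. This is the source of the exponent $m/(m+1)$.

## III. Preliminaries

A *timed word* over a finite alphabet $\Sigma$ is a sequence $\omega=(\sigma_1,t_1)\cdots(\sigma_N,t_N)$ with delays $t_i\ge0$. We write $|\omega|=N$ and $\mu(\omega)=\sigma_1\cdots\sigma_N$. Its *positions* are $0,\dots,N$.

A *span* is a pair $(j,k)$ of positions with $j\le k$. Its *duration* is $d_\omega(j,k)=t_{j+1}+\dots+t_k$. Two spans *cross* if they can be named $(j,k)$ and $(j',k')$ with $j<j'<k<k'$.

A *region* is a set $\{d\}$ or $(d,d+1)$ with $d\in\mathbb N$. The region of a span is the region containing its duration.

**Definition 1 (Timed regular expressions [1], [3]).** TRE are generated by
$$\varphi::=\varepsilon\mid\sigma\mid\langle\varphi\rangle_I\mid\varphi\cdot\varphi\mid\varphi\vee\varphi\mid\varphi^*,$$
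where $\sigma\in\Sigma$ and $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$. The atom $\sigma$, written $\underline\sigma$ in [3], accepts one event $\sigma$ with any delay. The expression $\langle\varphi\rangle_I$ accepts the words of $\varphi$ whose total duration lies in $I$. The other operators have their usual meaning.

As in [3], an interval is an attribute of a node of the syntax tree, by default $[0,\infty)$. The *length* $|\varphi|$ is the number of nodes. Powers abbreviate repeated concatenation and are counted in full.

A *derivation* of $\varphi$ is a finite ordered tree whose nodes are *labelled* by nodes of the syntax tree, starting from its root. A concatenation has a child for each operand, a union has one child, and a star has any number of children. The letter leaves, read from left to right, give each node a *yield* and a span. A node is *empty* if its yield is empty.

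A derivation *accepts* $\omega$ if its yield is $\mu(\omega)$ and the duration of every node lies in the interval of its label. A TRE accepts $\omega$ exactly when one of its derivations does. We use three immediate facts.

- **(F1)** The spans of a derivation do not cross.
- **(F2)** Whether a node satisfies its interval depends only on the region of its span.
- **(F3)** The lowest common ancestor of two distinct letter leaves with the same label is a star node. Indeed, the two operands of a concatenation have disjoint sets of labels.

## IV. Problem Formulation

### A. Problem statement and main results

A TRE *recognizes* a sample $(\Omega_+,\Omega_-)$ if it accepts all of $\Omega_+$ and none of $\Omega_-$. The sample is *solvable* if such a TRE exists.

**Problem 1 (Worst-case minimal length).** Consider the solvable samples over $\Sigma$ with $|\Omega_+|=1$ and $|\Omega_-|\le m$, in which every word has at most $n$ events. Determine the maximum $L_\Sigma(n,m)$, over these samples, of the length of a minimal recognizing TRE.

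Theorem 1 of [3] gives $L_\Sigma(n,m)\le2n-1$.

**Theorem 1.** There are absolute constants $c,C>0$ such that, for every nonempty $\Sigma$ and all $n,m\ge1$,
$$c\,n^{m/(m+1)}\le L_\Sigma(n,m)\le C\,|\Sigma|\,n^{m/(m+1)}.$$

For fixed $\Sigma$, the worst case is thus linear exactly when $m=\Omega(\log n)$.

Following [3], a TRE *distinguishes* two words if it accepts exactly one of them. The freedom to choose the accepted word does not change the worst case.

**Theorem 2.** Any two distinguishable timed words with at most $n$ events are distinguished by a TRE of length $O(|\Sigma|\sqrt n)$. Conversely, for every integer $G\ge1$ there are two distinguishable one-letter timed words, each with $10G+2$ events and duration less than 2, such that every TRE distinguishing them has length at least $\sqrt G/20$.

A *template* is a syntax tree with unspecified intervals. Algorithm 1 of [3] passes every template that accepts the positive examples to the solver, in order of length, until it finds a solution.

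**Corollary 1.** Fix $\Sigma$ and let $n$ be sufficiently large. On the samples of Problem 1, the worst-case number of distinct templates that this algorithm passes to the solver is $2^{\Theta(n^{m/(m+1)})}$.

### B. Differences from other kinds of expressions

**Removing time.** For untimed words, no fixed number of negative examples raises the exponent above $1/2$.

**Proposition 1.** Fix $\Sigma$ and $m$. Given a word $w$ and $m$ other words, all of length at most $n$, some RE of length $O(\sqrt{n\log n})$ accepts $w$ and rejects the others.

Thus two negative examples, which force length $\Omega(n^{2/3})$ for TRE, already give a polynomial gap between the timed and untimed problems.

**Adding conjunction.** Conjunction is known to add expressive power [1]. It also shortens solutions superpolynomially on samples that are solvable without it.

**Proposition 2.** For $n\ge2$, every sample of Problem 1 is recognized by a TRE with conjunction of length $O(|\Sigma|\,m\log^2n)$.

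For $m=\lfloor\log_2n\rfloor$ and fixed $\Sigma$, this is $O(\log^3n)$, against $\Omega(n)$ without conjunction.

## V. Lower Bound for Minimal Synthesis

### A. The sample

The sample forces $m$ windows to be measured, but lets them slide without changing the region of any compatible measurement.

Fix integers $m\ge1$ and $G\ge m^2$. Put $R=4G$ and
$$G_i=G+i\quad(0\le i\le m),\qquad H_i=G_0+\dots+G_{i-1}\quad(0\le i\le m+1).$$
Note that $G\le G_i\le2G$. Let $H=H_{m+1}$ and $\alpha=1/(2H+4R)$.

**Definition 2 (Grid word).** The *grid* has rows $i=0,\dots,m$. Row $i$ consists of the integer points $(i,h)$ with $H_i-R\le h\le H_{i+1}+R$, except that row 0 starts at $h=0$ and row $m$ ends at $h=H$.

Give each point an *offset* $o(i,h)\in[0,\alpha)$, with distinct offsets within each column $h$. The point $(i,h)$ has time $i+h\alpha+o(i,h)$.

The *grid word* has these points as its positions, in lexicographic order. All its letters are $a$, and its delays are the differences between consecutive times.

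A grid word has $N=H+m(2R+1)\le11G(m+1)$ events.

**Lemma 1.** In a grid word, the span from $(i,h)$ to a later point $(i',h')$ has region $(i'-i,\,i'-i+1)$ if $h'>h$, and region $(i'-i-1,\,i'-i)$ if $h'<h$. If $h'=h$, it has the first region when $o(i',h)>o(i,h)$, and the second otherwise. In particular, all delays are positive.

A span from $(i-1,h)$ to $(i,h)$ is a *vertical step*. Every vertical step contains exactly $2R+1$ events. For $1\le i\le m$, let $J_i$ be the vertical step from $(i-1,H_i)$ to $(i,H_i)$.

The positive example $\omega$ is the grid word with $o(i,h)=i\alpha/(m+1)$. The negative example $\omega_i$ is obtained by exchanging the offsets at the two ends of $J_i$.

The exchanged offsets are consecutive in their column. By Lemma 1, $J_i$ is therefore the only span whose region differs between $\omega$ and $\omega_i$. It has region $(1,2)$ in $\omega$ and $(0,1)$ in $\omega_i$. The sample $\Omega_{G,m}=(\{\omega\},\{\omega_1,\dots,\omega_m\})$ is solvable, since it is recognized by
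$$a^{G_0}\langle a^{2R+1}\rangle_{(1,2)}\,a^{G_1}\cdots\langle a^{2R+1}\rangle_{(1,2)}\,a^{G_m}.$$

### B. Sliding the windows

**Definition 3 (Skeleton).** Take a derivation with yield $a^N$ that has a node of span $J_i$ for each $i$. Choose one such node for each $i$, and collapse its subtree to a leaf with a new symbol $T$. The resulting *skeleton* has yield
$$w=a^{G_0}\,T\,a^{G_1}\,T\cdots T\,a^{G_m}.$$
The factor $a^{G_i}$ is *gap $i$*. We write $s_i$ for the number of distinct labels on its letter leaves.

The *type* of a node records how many symbols $T$ its yield contains, and whether its yield contains an $a$.

**Definition 4 (Variant).** A *variant* of a skeleton is obtained by deleting or duplicating $T$-free children of star nodes, or by exchanging children of a star node. It must satisfy three conditions.

1. Every node has the type of the skeleton node from which it originates.
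2. The yield contains exactly $H$ letters $a$.
3. For $1\le i\le m$, the $i$-th $T$ is preceded by $H_i+\delta_i$ letters $a$, where $|\delta_i|\le R$.

The vector $\delta=(\delta_1,\dots,\delta_m)$ is its *displacement*.

Suppose that $\varphi$ recognizes $\Omega_{G,m}$. A derivation accepting $\omega$ has a node of span $J_i$, because otherwise it would accept $\omega_i$ by (F2). It therefore has a skeleton. The next two lemmas concern this skeleton.

**Lemma 2.** Every variant of the skeleton has displacement zero.

**Lemma 3.** Each label occurs on letter leaves of at most two gaps. Hence $\sum_i s_i\le2|\varphi|$.

On the other hand, a gap with few labels contains many loops, and these can be traded against loops in other gaps.

**Lemma 4.** Consider any skeleton with $\prod_{i=0}^m\frac{G}{5s_i}>2^{m+1}R$. Then there is a vector $\delta\ne0$ such that both $\delta$ and $-\delta$ are displacements of variants.

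**Theorem 3.** Every TRE recognizing $\Omega_{G,m}$ has length at least $(m+1)\,G^{m/(m+1)}/40$.

## VI. Synthesis of Short TRE

### A. Choosing the time restrictions

One span per negative example suffices to reject it. However, $m$ spans have up to $2m$ endpoints, and the lower bound allows for only $m$ independent ones. As in Section II, we add restrictions so that some endpoints determine the others.

**Definition 5 (Certificate and placement).** Let $\omega$ have $N\ge1$ events. A *certificate* consists of a set of positions, called *marks*, and a set of *guards* $(j,k,I)$. The marks include $0$ and $N$. In each guard, $j<k$ are marks and $I$ is an interval as in Definition 1 containing $d_\omega(j,k)$. The spans of the guards do not cross.

Consecutive marks bound a *segment*, which is *short* if it contains one event and *long* otherwise.

A *placement* in a word $\omega'$ is a strictly increasing map $g$ from marks to positions of $\omega'$ such that:

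1. $g(0)=0$ and $g(N)=|\omega'|$;
2. each short segment is mapped to one event with the same letter as in $\omega$;
3. $d_{\omega'}(g(j),g(k))\in I$ for each guard $(j,k,I)$.

**Lemma 5.** Let $(\{\omega\},\Omega_-)$ be solvable, with $|\omega|=N\ge1$ and $|\Omega_-|\le m$. Let $m'$ be the number of negative examples with exactly $N$ events. There are a certificate and a set $Z$ of at most $m'$ marks with the following properties.

1. There are at most $3m+1$ segments, of which at most $2m+1$ are long.
2. The identity is not a placement in any negative example.
3. Every mark $y\notin\{0,N\}$ has a *source* $z\in Z$: any two placements in the same word that agree on $z$ also agree on $y$.

### B. Choosing the loops

Let $K\ge16$ be an absolute constant, chosen in the proof of Theorem 4. If $n^{1/(m+1)}<K/4$, the naive solution is short enough. Otherwise put
$$P=\big\lceil K\,n^{m/(m+1)}/m\big\rceil,$$
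let $A$ be the union of all letters, and build an expression $\psi$ from the certificate of Lemma 5.

1. Represent each short segment by its letter.
2. For each long segment $s$, independently choose a uniform *modulus* $p_s\in\{P,\dots,2P-1\}$. Represent $s$ by $A^{b}(A^{p_s})^*$, where $1\le b\le p_s$ and $b$ is congruent to the length of $s$ modulo $p_s$.
3. Concatenate these expressions, bracketed so that the span of each guard is a subexpression. This is possible because the guards do not cross.
4. Attach the intervals of the guards, intersecting those on the same span.

The expression $\psi$ accepts $\omega$. If it accepts $\omega'$, then there is a placement in $\omega'$ that changes the length of each long segment by a multiple of its modulus.

**Lemma 6.** There is an absolute constant $c_1$, independent of $K$, with the following property. Fix a negative example $\omega'$ and a nonempty set $S$ of long segments. The probability that some placement in $\omega'$ changes the lengths of exactly the segments in $S$, each by a multiple of its modulus, is at most $c_1(m+1)(48/K)^m$.

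**Theorem 4.** Every sample of Problem 1 is recognized by a TRE of length $O(|\Sigma|\,n^{m/(m+1)})$ without nested stars. The implied constant is absolute.

## VII. Concluding Remarks

We determined, up to a constant factor, the worst-case length of a minimal TRE for one positive example and any number of negative examples over a fixed alphabet. The lower bound counts only occurrences of letters. It therefore also holds when parentheses or interval constants contribute to the length.

The bounds concern the standard operators, which are those enumerated in [3]. We have not studied the length of expressions with the absorbing operators of [1].

For a solvable sample with $p$ positive examples, a union of solutions has length $O(p\,|\Sigma|\,n^{m/(m+1)})$. Different positive examples may share subexpressions, and the optimal dependence on a growing $p$ remains open.

## Appendix: Proofs of Lemmas and Theorems

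### A. Proof of Lemma 1

The duration is $(i'-i)+\xi$, where $\xi=(h'-h)\alpha+o(i',h')-o(i,h)$. Since $|h'-h|\le H+2R$, we have $|\xi|<1/2+\alpha<1$. Two offsets differ by less than $\alpha$. So $\xi$ has the sign of $h'-h$ when $h'\ne h$, and otherwise the sign of the nonzero offset difference. ∎

### B. Proof of Lemma 2

Read the yield of a variant as a path from $(0,0)$, where $a$ increases $h$ by one and $T$ increases $i$ by one. Put $\delta_0=\delta_{m+1}=0$. In row $i$, the path runs from column $H_i+\delta_i$ to column $H_{i+1}+\delta_{i+1}$. It therefore stays in the grid and ends at $(m,H)$.

Each $a$ covers one event, and each $T$ covers a vertical step of $2R+1$ events. Restoring the collapsed subtrees thus gives a derivation with yield $a^N$, in which each restored subtree spans the corresponding vertical step.

In any grid word, Lemma 1 sorts the nodes of this derivation into four classes.

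1. An empty node has duration 0.
2. A node of the variant with $k$ symbols $T$ and at least one $a$ has region $(k,k+1)$.
3. A node of a restored subtree that spans a nonempty proper part of its vertical step has region $(0,1)$. Indeed, it either stays in one row or ends in the next row at a strictly smaller column.
4. Every other node spans exactly one vertical step. Here we use that types are preserved and that $w$ has no factor $TT$.

Each node is in the same class as the node from which it originates, with the same $k$ in class 2. In $\omega$, every vertical step has region $(1,2)$. So every node keeps its region, and the new derivation accepts $\omega$ by (F2).

Suppose that $\delta_i\ne0$. The $i$-th restored subtree spans $J_i$ shifted by $\delta_i$ positions. Since $0<|\delta_i|<2R+1$, this span crosses $J_i$. By (F1), no node has span $J_i$. The derivation then accepts $\omega_i$, a contradiction. ∎

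### C. Proof of Lemma 3

*Exchanging neighbours gives a variant.* For a word $y$ over $\{a,T\}$, let $\Delta(y)=|y|_a-G\,|y|_T$. A prefix of $w$ with $i$ symbols $T$ has
$$0\le\Delta\le G+i(i+1)/2\le2G.$$
Hence every factor of $w$ has $|\Delta|\le2G$.

Exchange two nonempty children of a star node that are separated only by empty children. This preserves types and changes $w=xuvy$ into $xvuy$. Each prefix of the new yield has the letter counts of a prefix of $w$ plus those of a factor of $w$. Its value of $\Delta$ therefore lies in $[-2G,4G]$.

Comparing the prefixes before the $i$-th $T$ in the two yields gives $|\delta_i|\le4G=R$. The result is thus a variant, and Lemma 2 implies $uv=vu$.

*Stars containing $T$.* Consider a star node that contains a $T$ and has at least two nonempty children. Commuting nonempty words have the same primitive root [14]. So the yields of these children are powers of one word $z$, and the node has yield $z^q$ with $q\ge2$.

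Let $z$ contain $k\ge1$ symbols $T$. If $k(q-1)\ge2$, then $z^q$ contains at least $k+2$ symbols $T$. The gap after the first has the same length as the gap after the $(k+1)$-st. This is impossible, because the $G_i$ are distinct. Hence $k=1$ and $q=2$. The node has exactly two nonempty children, each containing exactly one $T$.

*Conclusion.* Suppose that three letter leaves with the same label lie in three different gaps. By (F3), the lowest common ancestor of the outer two is a star node of the kind just considered. Two of the three leaves lie in the same child, which contains only one $T$. Their own lowest common ancestor is again such a star node, so it contains two symbols $T$. This is a contradiction. ∎

### D. Proof of Lemma 4

Call a node a *loop* if it is a nonempty $T$-free child of a star node with at least two nonempty children. Each loop lies in one gap. A loop is *minimal* if it contains no other loop.

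*Counting loops.* Suppose that gap $i$ contains $B$ loops, of which $M$ are minimal. A nonminimal loop has at least two maximal proper subloops, since the nonempty siblings of one such subloop are also loops. Hence $B\le2M-1$ if $B>0$.

Assign each letter leaf of the gap to the lowest loop containing it, if there is one. A leaf may itself be a loop.

Take two leaves of the gap with the same label. By (F3), they lie in different children $c,c'$ of a star node, with $c$ to the left of $c'$. There are two possibilities.

- One of $c,c'$ is $T$-free. It is then a loop containing exactly one of the two leaves. The leaves are neither assigned to the same loop nor both unassigned.
- Both contain a $T$. Then no loop contains both leaves. Moreover, $c$ contains the $T$ just before the gap and $c'$ contains the $T$ just after it. The gap therefore determines the pair $(c,c')$.

Each label thus occurs at most once among the leaves assigned to a given loop. It occurs at most twice among the unassigned leaves, since the middle one of three would lie in both $c$ and $c'$. Consequently $G_i\le(B+2)s_i$.

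Number the minimal loops $1,\dots,M$ from left to right. Call those with an even number less than $M$ *spare*, and let $X_i$ count them. Then $M\le2(X_i+1)$, so $B+2\le5(X_i+1)$. This gives
$$X_i+1\ge G/(5s_i).\tag{1}$$

*Editing spare loops preserves types.* This is clear for duplication. For deletion, we show that every proper ancestor $v$ of a spare loop retains an $a$.

If $v$ is $T$-free, it contains at least two minimal loops, and hence two with consecutive numbers. One of these is not spare. If $v$ contains a $T$, it contains the first or last letter of the gap, and neither lies in a spare loop.

*Balancing the gaps.* Let $\ell_i(k)$ be the total length of the first $k$ spare loops in gap $i$, for $0\le k\le X_i$. This function is strictly increasing and is at most $2G<R$. For a tuple $\mathbf k=(k_0,\dots,k_m)$, put
$$F_i(\mathbf k)=\sum_{j<i}\ell_j(k_j)\qquad(0\le i\le m+1).$$

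Record the numbers $\lfloor F_i/R\rfloor$ and the residue $F_{m+1}\bmod R$. Consecutive floors differ by 0 or 1, so there are at most $2^{m+1}R$ records. By (1) and the hypothesis, two distinct tuples $\mathbf k,\mathbf k'$ have the same record.

Put $\delta_i=F_i(\mathbf k)-F_i(\mathbf k')$. Then $|\delta_i|<R$ and $\delta_0=\delta_{m+1}=0$. Some $\delta_i$ is nonzero, because $\delta_{i+1}-\delta_i=\ell_i(k_i)-\ell_i(k'_i)$.

In gap $i$, duplicate the spare loops of ranks $k'_i+1,\dots,k_i$ if $k_i>k'_i$. Delete those of ranks $k_i+1,\dots,k'_i$ if $k_i<k'_i$. This produces a variant with displacement $\delta$. Exchanging $\mathbf k$ and $\mathbf k'$ produces $-\delta$. ∎

### E. Proof of Theorem 3

Lemmas 2 and 4 give $\prod_i G/(5s_i)\le2^{m+1}\cdot4G$. The geometric mean of $s_0,\dots,s_m$ is therefore at least
$$\frac{G}{10\,(4G)^{1/(m+1)}}\ge\frac{G^{m/(m+1)}}{20}.$$
Their arithmetic mean is at least as large. Lemma 3 now gives $2|\varphi|\ge(m+1)G^{m/(m+1)}/20$. ∎

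### F. Proof of Lemma 5

*Choosing spans.* Take a derivation accepting $\omega$ in a recognizing TRE. For each negative example $\omega'$ with $\mu(\omega')=\mu(\omega)$, fact (F2) gives a node whose span has different regions in $\omega$ and $\omega'$. By (F1), these spans do not cross.

Among all noncrossing choices of one span with differing regions for each such $\omega'$, take a choice with the fewest distinct endpoints in $\{1,\dots,N-1\}$.

For each chosen span, pick an interval $I$ of the form $[0,d)$, $[0,d]$, $(d,\infty)$ or $[d,\infty)$, with $d\in\mathbb N$, that contains its duration in $\omega$ but not in $\omega'$. The complement $\bar I$ in $[0,\infty)$ also has one of these forms.

*Moving endpoints.* An endpoint is *private* if it lies in $\{1,\dots,N-1\}$ and is used by exactly one negative example. Process the spans with a private endpoint one at a time. Choose such an endpoint $e$, and call the other endpoint $f$.

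Move $e$ one position at a time, away from $f$ if $I$ is bounded and towards $f$ otherwise. The duration in $\omega'$ stays outside $I$. Let $y$ be the first position reached that is $0$, $N$ or another endpoint.

At $y$, the duration in $\omega$ is also outside $I$. If $y=f$, this holds because both durations are 0. If $y\ne f$ and it failed, replacing $e$ by $y$ would give a valid choice with fewer endpoints. That choice would be noncrossing, since $e$ has not passed any endpoint.

Leave $e$ at the last position where the duration in $\omega$ lies in $I$, and call the next position $e^*$. The endpoint $e$ stays private and the order of the endpoints is unchanged. The choice thus remains minimal when the next span is processed.

*Guards and marks.* Each resulting span, with its interval $I$, is a *main guard*. For each processed span with $e^*\ne f$, add an *auxiliary guard* between $f$ and $e^*$ with interval $\bar I$. There is one exception: if two processed endpoints $e_1<e_2$ satisfy $e_1^*=e_2$ and $e_2^*=e_1$, omit the auxiliary guard of $e_2$.

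All guards hold in $\omega$. Two guards of the same example share an endpoint, so they do not cross. Two guards of different examples arise from their main spans by moving at most one private endpoint each, by one position. Equal endpoints stay equal, and the order of two endpoints can be reversed only in the excluded case. So these guards do not cross either.

For each negative example with $N$ events and $\mu(\omega')\ne\mu(\omega)$, choose an index $j$ where the letters differ, and mark $j-1$ and $j$. Also mark $0$, $N$ and all endpoints of guards.

*Properties 1 and 2.* Each example contributes at most three marks, and if it contributes three, two of them are adjacent. Adding a mark increases the number of long segments by at most one. It does not increase it when the new mark is adjacent to an existing one. This proves property 1.

The identity fails in each negative example because of its length, a marked letter or a main guard. This proves property 2.

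*Property 3.* Let $Z$ contain each chosen letter index $j$ and the endpoint $f$ of each processed span. Also include every endpoint of a main guard in $\{1,\dots,N-1\}$ that is not an endpoint of a processed span.

Each mark of the last kind is used by at least two examples with unprocessed spans. The number of these marks is therefore at most the number of such examples. Hence $|Z|\le m'$.

A mark in $Z$ is its own source, and $g(j-1)=g(j)-1$ for a chosen letter index $j$. The remaining marks come from processed spans.

- If $e^*=f$, then $e$ and $f$ bound a short segment. So $g(f)$ determines $g(e)$.
- If the auxiliary guard is present, then $g(e^*)-g(e)=e^*-e=\pm1$. Measured from $g(f)$, the duration lies in $I$ at $g(e)$ and outside $I$ at $g(e^*)$. Duration is monotone on each side of $g(f)$, so $g(f)$ determines both positions.
- In the excluded case, $e_2=e_1^*$. Since $e_2$ is private to another example, $e_1^*\ne f_1$, and the auxiliary guard of $e_1$ is present. So $f_1$ is a source of $e_2$. ∎

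### G. Proof of Lemma 6

Put $\gamma=8/K\le1/2$, $Y=4n^{1/(m+1)}/K\ge1$ and $Q=\lfloor mY/2\rfloor$. We have
$$Y^m\le\gamma^mP,\qquad Q\le P,\qquad n^{m/(m+1)}\ge m\sqrt n,\qquad P\ge\sqrt n.\tag{2}$$
The first inequality follows from $n^{m/(m+1)}\le mP\le2^mP$. The second follows from $mY\le m\gamma^mP\le P$. For the third, $n^{1/(m+1)}\ge4$ gives $n^{m/(m+1)}\ge2^{m-1}\sqrt n$. The fourth follows from the third.

Let $r=|S|\le2m+1$. Suppose that a placement changes the length of each $s\in S$ by $p_sx_s\ne0$, and changes no other length. Both words have at most $n$ events. Hence $|p_sx_s|\le n$ and $\sum_s|p_sx_s|\le2n$. Since $2n/P\le mY/2$, we obtain
$$\sum_{s\in S}p_sx_s=|\omega'|-N,\qquad\|x\|_1\le Q.\tag{3}$$

The number of vectors in $(\mathbb Z\setminus\{0\})^k$ with $\|x\|_1\le Q$ is
$$2^k\binom Qk\le\frac{(mY)^k}{k!}\le3^mY^k.\tag{4}$$

**Case 1: $r\le m$.** For fixed $x$, the equation in (3) determines one modulus from the others, so it holds with probability at most $1/P$. By (2) and (4), the total probability is at most $(3\gamma)^m$.

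**Case 2: $r=m+1$ and $|\omega'|=N$.** The equation is homogeneous, so it suffices to consider vectors $x$ whose entries have greatest common divisor 1. Fix such an $x$, and choose $t\in S$ with $|x_t|=\|x\|_\infty=:u$. By (2), $u\le P$.

The equation implies $\sum_{s\ne t}p_sx_s\equiv0\pmod u$. This linear form maps $(\mathbb Z/u\mathbb Z)^m$ onto $\mathbb Z/u\mathbb Z$, so it has $u^{m-1}$ zeros. Each modulus takes any given residue with probability at most $2/u$. The congruence therefore has probability at most $2^m/u$.

The equation then determines $p_t$, so its probability is at most $2^m/(uP)$.

There are at most $2^{m+1}\binom{q-1}{m}$ such vectors with $\|x\|_1=q$, and each has $u\ge q/(m+1)$. The total probability is at most
$$\frac{2^m}{P}\sum_{q=1}^{Q}\frac{m+1}{q}\,2^{m+1}\binom{q-1}{m}
\le\frac{2^{m+1}(m+1)}{P}\cdot\frac{(2Q)^m}{m!}
\le2(m+1)(6\gamma)^m.$$

**Case 3: all remaining cases.** Either $r\ge m+2$, or $r=m+1$ and $m'\le m-1$. In both cases $r\ge|Z|+2$.

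The segments in $S$ divide the marks into consecutive *blocks* $0,\dots,r$. For a placement that changes only these segments, $g(y)-y$ has a constant value $D_b$ on block $b$. The values $D_0=0$ and $D_r=|\omega'|-N$ are fixed.

At least $r-1-|Z|$ of the blocks $1,\dots,r-1$ contain no mark of $Z$. For each such block $b$, choose one of its marks. Its source lies in another block $b'$, and by Lemma 5, $D_b$ is a partial function of $D_{b'}$. This function does not depend on the moduli.

Put $\rho=2$ if $r\le m+3$, and $\rho=3$ otherwise. There is at least one such block in the first case, and there are at least three in the second. So we can select $\rho-1$ of them whose sources all lie on the same side. Assume this is the left side. For the right side, run the argument below from right to left.

Call the selected blocks and block $r$ *checked*. For $1\le b\le r$, write $D_b-D_{b-1}=p_bx_b$, where $p_b$ is the modulus of the segment just before block $b$.

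Condition on the moduli of the $r-\rho$ unchecked indices, and fix their values $x_b$. By (4), there are at most $3^mY^{r-\rho}$ choices of these values. Each choice allows at most one sequence $D_0,\dots,D_r$, computed from left to right without using a checked modulus.

Each of the $\rho$ checked moduli must now divide a prescribed nonzero integer of absolute value at most $n$. Let $\tau$ be the largest number of divisors of a positive integer at most $n$. By independence, the total probability is at most
$$3^m\,Y^{r-\rho}\,(\tau/P)^\rho.$$

If $\rho=2$, then $r-\rho\le\min(m+1,2m-1)\le3m/2$. If $\rho=3$, then $r-\rho\le2m$. In both cases $r-\rho\le(\rho-\tfrac12)m$, so (2) gives $Y^{r-\rho}\le\gamma^mP^{\rho-1/2}$.

The number of divisors of $k$ is $O(k^\eta)$ for every $\eta>0$ [15, Theorem 315]. Hence $\tau\le c_0n^{1/12}$ for an absolute constant $c_0$. Since $P\ge\sqrt n$, the probability is at most
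$$(3\gamma)^m\,\tau^3/\sqrt P\le c_0^3\,(3\gamma)^m.$$

The lemma follows with $c_1=\max(2,c_0^3)$. ∎

### H. Proof of Theorem 4

If the positive example is empty, use $\varepsilon$. Otherwise take the certificate of Lemma 5.

If $n^{1/(m+1)}<K/4$, spell out $\mu(\omega)$ and attach the guards. By property 2, this recognizes the sample. Its length is less than $2n\le(K/2)\,n^{m/(m+1)}$.

Otherwise use $\psi$. If it accepts a negative example, property 2 shows that the resulting placement changes some long segment. By Lemma 6, the probability that $\psi$ accepts any negative example is at most
$$m\,2^{2m+1}\,c_1(m+1)(48/K)^m\le2c_1(768/K)^m.$$
For $K=3072\,c_1$, this is at most $1/2$ for every $m\ge1$. So some choice of moduli succeeds.

The expression $A$ has $2|\Sigma|-1$ nodes, so each segment uses at most $8|\Sigma|P$ nodes. Therefore
$$|\psi|\le(3m+1)(8|\Sigma|P+1)\le36\,|\Sigma|\,mP.$$
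By (2), $mP\le Kn^{m/(m+1)}+m\le2Kn^{m/(m+1)}$. Neither construction nests stars. ∎

### I. Proof of Theorem 1

The upper bound is Theorem 4. For $n<2^{16}$, the lower bound holds with $c=2^{-16}$, since every expression has a node.

Let $n\ge2^{16}$ and $k=\min(m,\lfloor\log_2n\rfloor)$. Then $11(k+1)k^2\le n$. Hence $G=\lfloor n/(11(k+1))\rfloor$ satisfies $G\ge k^2$ and $G\ge n/(22(k+1))$. The words of $\Omega_{G,k}$ have at most $n$ events, and Theorem 3 gives
$$L_\Sigma(n,m)\ge n^{k/(k+1)}/880.$$
If $k<m$, then $n^{1/(k+1)}<2$. In either case, $L_\Sigma(n,m)\ge n^{m/(m+1)}/1760$. ∎

### J. Proof of Theorem 2

The upper bound is Theorem 4 with $m=1$.

For the lower bound, take the grid with $m=1$ and give row 0 the offset $\alpha/3$. Define $\omega_{\ge}$ by setting $o(1,h)=2\alpha/3$ for $h\ge H_1$, and $o(1,h)=0$ otherwise. Define $\omega_>$ in the same way with the condition $h>H_1$.

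Both words have $10G+2$ events and duration in $(1,2)$. Their regions differ exactly on $J_1$, so they are distinguishable.

Suppose that $\varphi$ distinguishes them and $|\varphi|<\sqrt G/20$. A derivation accepting one of them has a node of span $J_1$, and hence a skeleton. Since $s_0,s_1\le|\varphi|$, we have $G^2/(25s_0s_1)>16G=4R$. Lemma 4 gives variants with $\delta_1>0$ and with $\delta_1<0$.

The classification in the proof of Lemma 2 holds in every grid word. Nodes in its first three classes keep their regions, so only the vertical step needs checking.

- If $\varphi$ accepts $\omega_\ge$, take $\delta_1>0$. The new vertical step has region $(1,2)$ in $\omega_>$, as $J_1$ does in $\omega_\ge$. So $\varphi$ accepts $\omega_>$.
- If $\varphi$ accepts $\omega_>$, take $\delta_1<0$. The new vertical step has region $(0,1)$ in $\omega_\ge$, as $J_1$ does in $\omega_>$. So $\varphi$ accepts $\omega_\ge$.

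Both cases are contradictions. ∎

### K. Proof of Corollary 1

For fixed $\Sigma$ there are $2^{O(k)}$ templates of length at most $k$. The upper bound follows from Theorem 1.

For the lower bound, take the sample used in the proof of Theorem 1, and let $k$ be its minimal solution length. Every template $a^*\vee\chi$ accepts its positive example. For large $k$ there are $2^{\Omega(k)}$ such templates of length less than $k$, since each binary node of $\chi$ may be a union or a concatenation. All of them are passed to the solver before a solution is found. ∎

### L. Proof of Proposition 1

For each negative word $w_i$, choose a letter $\sigma_i$ whose sets of positions in $w$ and $w_i$ differ. Let $f_i\in\mathbb F_2[X]$ be the sum of $X^j$ over their symmetric difference. It is nonzero and has degree at most $n$.

The polynomials $(X^p-1)/(X-1)$, for distinct primes $p$, are pairwise coprime. By Chebyshev's estimates [15], their degrees for $p\le x$ sum to $\Omega(x^2/\log x)$. The product $f_1\cdots f_m$ has degree at most $mn$. So there is a prime $p=O(\sqrt{n\log n})$ such that $X^p-1$ divides no $f_i$.

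For each $i$, there is then a residue class modulo $p$ in which the numbers of occurrences of $\sigma_i$ in $w$ and $w_i$ have different parity. Let $\pi(y)\in\mathbb F_2^m$ list these $m$ parities for a word $y$. Then $\pi(w_i)\ne\pi(w)$ for every $i$.

On words of a fixed length $\ell\le p$, the value of $\pi$ depends on at most $m$ positions. Each attained value is therefore described by an RE of length $O(p)$.

Split $w$ into blocks of length $p$ and a remainder. Consider the sequences of attainable block values that have the same sum as the blocks of $w$. They are accepted by an automaton with $2^m$ states over at most $2^m$ symbols, so they have an RE whose length is bounded in terms of $m$.

Substitute the block expressions into this RE, and append the expression for the length and value of the remainder. The result has length $O(p)$, accepts $w$, and accepts only words $y$ with $\pi(y)=\pi(w)$. ∎

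### M. Proof of Proposition 2

Take the shortest initial list of primes whose product exceeds $n$. These primes are $O(\log n)$ [15]. For $0\le\ell\le n$, let $E_\ell$ be the conjunction of $A^{\ell\bmod q}(A^q)^*$ over the primes $q$ in the list.

The expression $E_\ell$ has length $O(|\Sigma|\log^2n)$. Among words with at most $n$ events, it accepts exactly those with $\ell$ events.

Let the positive example have $N$ events. Since the sample is solvable, each negative example differs from it in length, in a letter, or in the region of a span. Accordingly, an expression of one of the forms
$$E_N,\qquad E_{j-1}\,\sigma_j\,E_{N-j},\qquad E_j\,\langle E_{k-j}\rangle_I\,E_{N-k}$$
accepts the positive example and rejects that negative example. The conjunction of these at most $m$ expressions with $E_N$ recognizes the sample. ∎
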